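\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ca}{\mathcal}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Id}{Id}

\title{The modulus of continuity of averages along Hilbert space-valued Ornstein--Uhlenbeck processes}
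\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Let $Z$ be an Ornstein--Uhlenbeck process started at $0$, with cylindrical noise and a diagonal drift term $A$ with eigenvalues $0\le\lambda_1\le\lambda_2\le\cdots$. We determine, up to constants, the worst modulus of continuity over all Borel functions $b$ with $\|b\|_\infty\le1$ of the random map $x\mapsto\int_0^1b(t,Z_t+x)\dd t$ on the unit ball of the domain of $A^{1/2}$. It is given by a water-filling formula in the eigenvalues. If $\lambda_n\asymp n^\kappa$ with $\kappa>0$, the map is almost surely H\"older continuous of order $\kappa/(\kappa+1)$, and for suitable time-dependent $b$ of no higher order. For the stochastic heat equation on an interval the exponent is $2/3$. The upper bound comes from an exponential estimate of Davie's type with absolute constants, in which a supremum over infinite-dimensional sets of shifts stands inside the expectation and the capacity of a Gaussian channel replaces metric entropy.
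\end{abstract}

\section{Introduction}

Let $H=\ell^2\subseteq\R^\N$ with its standard basis $(e_n)_{n\in\N}$, and let
\[ Ae_n=\lambda_ne_n,\qquad 0\le\lambda_1\le\lambda_2\le\cdots . \]
On a complete filtered probability space $(\Omega,\ca F,(\ca F_t),\P)$ with a cylindrical Brownian motion $B$, let $Z$ be the $\R^\N$-valued solution of
\[ \mathrm dZ_t=-AZ_t\dd t+\mathrm dB_t,\qquad Z_0=0. \]
If $A^{-1}$ is trace-class, as in \cite{Wre16}, then $Z_t\in H$ almost surely, and functions on $H$ may be extended to $\R^\N$ by zero. We do not need this assumption. Everything below also holds with finitely many coordinates.

Let $\ca B$ be the Banach space of bounded Borel functions $b\colon[0,1]\times\R^\N\to H$ with the supremum norm, and let $\ca B_1$ be its closed unit ball. A real-valued $b$ is identified with $be_1$. For measurable $h\colon[0,1]\to H$ we set
\[ T_b(h):=\int_0^1b(t,Z_t+h(t))\dd t. \]
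Constant shifts are taken from the domain $V$ of $A^{1/2}$, normed by $|x|_V^2:=\sum_n(1+\lambda_n)x_n^2$.

For Brownian motion in $\R^d$, Davie \cite{Dav07} proved that $T_b(x)-T_b(y)$ has Gaussian tails on the scale $|x-y|$ (see \cite{Sha14,Le22} for other proofs). By chaining, the paths of $x\mapsto T_b(x)$ are then Lipschitz up to a logarithm. This regularity of the averaged field underlies the theory developed in \cite{CG16,GG22}. Wresch \cite{Wre16} studied the analogue of Davie's estimate for $Z$ and one fixed shift. We ask how regular the \emph{paths} of $x\mapsto T_b(x)$ are on the unit ball of $V$. This ball is not compact in $V$, and by Remark \ref{REM} the increments of $T_b$ are not controlled by the norm of $H$. So the usual chaining argument is not available.

In this article we answer the question for every ellipsoid
\[ \ca E:=\Big\{x\in H:\sum_n\mu_nx_n^2\le1\Big\},\qquad \mu_1\le\mu_2\le\cdots,\quad \mu_n\ge1+\lambda_n. \]
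The choice $\mu_n=1+\lambda_n$ gives the unit ball of $V$. For $\eps\in\,]0,1]$ let
\[ \omega_b(\eps):=\sup\big\{|T_b(x)-T_b(y)|_H:x,y\in\ca E,\ |x-y|_V\le\eps\big\}. \]
We show that, with constants depending only on $\mu_1$,
\begin{equation}\label{PSI}
\sup_{b\in\ca B_1}\E\,\omega_b(\eps)\asymp\psi(\eps):=\inf_{\theta>0}\Big(\frac1\theta+\eps^2\sum_n\log_+\frac\theta{\mu_n}\Big)^{1/2},
\end{equation}
and that $\psi$ is also the optimal almost sure modulus. In finite dimensions $\psi(\eps)$ is of order $\eps\sqrt{\log(1/\eps)}$ as $\eps\to0$. For $\mu_n\asymp n^\kappa$ it is of order $\eps^{\kappa/(\kappa+1)}$, so the averaged field need not be almost Lipschitz.

The upper bound follows from a uniform exponential estimate. Its simplest case concerns a measurable family of operators $K_t$ from a separable Hilbert space into $H$ with $\|K_t\|\le\eps$ and $\|A^{1/2}K_t\|\le m$. For all $b\in\ca B_1$ we obtain
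\begin{equation}\label{BALL}
\E\exp\Big(\frac\alpha{\eps^2}\Big(\sup_{|w|\le1}\Big|\int_0^1b(t,Z_t+K_tw)-b(t,Z_t)\dd t\Big|_H-Cm\Big)_+^2\Big)\le3
\end{equation}
with absolute constants $\alpha,C>0$. Only operator norms appear, and no regularity in $t$ is required. For a single shift this is the inequality of \cite[Theorem 2.3]{Wre16}, without weights on $b$ but with the additional term $Cm$. That term cannot be omitted, so the statement in \cite{Wre16} needs this correction (see Remark \ref{REM}).

The closest uniform estimates that we know of are those in \cite[Section 3]{Wre17}. They use chaining on the box $|x_n|\le2\exp(-e^{n^\gamma})$ with $\gamma>6$. Functions $b$ that act pointwise on the solution of the stochastic heat equation are treated in \cite{BM19}. Moment estimates for H\"older continuous $b$ on a Hilbert space are obtained by stochastic sewing in \cite{ABGS25}.

Our proof regards the maximizing shift as a random variable and measures how much it reveals about $Z$. This point of view is taken from \cite{RZ16,AAV18}, see also \cite{Liu25,PZ26}. We first split off the high time frequencies of $Z$ in Lemma \ref{SPLIT}. The main new step is Proposition \ref{DEC}. It shows that these frequencies can be replaced by independent noise, at a cost given by the information in one noisy observation of the shift. Lemma \ref{ONE} then treats a fixed base point, Lemma \ref{CONT} handles general Borel functions, and the uniform estimate is Theorem \ref{MAIN}. In Section 3 we prove \eqref{PSI} and give three corollaries.

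\section{Uniform exponential estimate}

The letters $C$ and $c$ denote positive absolute constants which may change from line to line. We write $\ca L(X)$ for the law of $X$, $\gamma_s$ for the Gaussian measure $\ca N(0,s\Id)$, $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. Inside $D$, a random variable stands for its law.

We use the chain rule, the data processing inequality, and the joint convexity and weak lower semicontinuity of $D$. We also use Pinsker's inequality and the entropy inequality,
\begin{equation}\label{ENT}
\Big|\int f\dd\nu-\int f\dd\rho\Big|\le\|f\|_\infty\sqrt{2D(\nu\|\rho)},\qquad \int f\dd\nu\le D(\nu\|\rho)+\log\int e^f\dd\rho
\end{equation}
(see \cite{CT06,DE97}). Talagrand's inequality \cite{Tal96} states that a probability measure $\nu$ on a Euclidean space has a coupling $(\zeta,\zeta')$ with $\gamma_1$ such that $\E|\zeta-\zeta'|^2\le2D(\nu\|\gamma_1)$. The coupling can be chosen measurably in $\nu$ by \cite[Corollary 5.22]{Vil09}.

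Let $E$ be a separable Hilbert space and $x$ a random variable with finitely many values in $E$. We set $\ca I(x):=I(x;x+G)$, where $G$ is an independent standard Gaussian vector in a finite-dimensional subspace containing these values. The \emph{capacity} of a non-empty set $U\subseteq E$ is
\[ \Capa(U):=\sup\{\ca I(x):x\text{ takes finitely many values, all in }U\}. \]
The standard bounds for parallel Gaussian channels \cite[Chapter 9]{CT06} give, in any orthonormal basis and for $k\in\N$,
\begin{equation}\label{INFO}
\ca I(x)\le\frac12\sum_n\log(1+\E x_n^2),\qquad \ca I((x,w))\le\ca I(x)+\ca I(w),\qquad \ca I(\sqrt k\,x)\le k\,\ca I(x).
\end{equation}
The third bound follows from the second by averaging $k$ independent noisy observations of $x$. The first implies $\ca I(x)\le\frac12\E|x|^2$.

A \emph{family on $E$} is a collection $L=(L_t)_{t\in[0,1]}$ of bounded linear operators $E\to H$ such that the shift $Lx\colon t\mapsto L_tx$ is Borel measurable for each $x\in E$. For $N>0$ we set
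\[ \|L\|_N:=\sup_{t\in[0,1]}\|(N+A)^{1/2}L_t\|\in[0,\infty]. \]
Projecting onto the first $d$ coordinates does not increase this quantity. In Lemma \ref{SPLIT}, Proposition \ref{DEC} and Lemma \ref{ONE} we work with these $d$ coordinates only. No constant depends on $d$.

Fix $N>1$ and let $N_n:=\lceil N+\lambda_n\rceil$. For $k\ge0$ consider vectors $z=(z_{n,j},\bar z_{n,j})$ indexed by $n\le d$ and $2^kN_n\le j<2^{k+1}N_n$, and define $\Phi_k(t)z\in\R^d$ by
\[ (\Phi_k(t)z)_n:=(2^kN_n)^{-1/2}\sum_j\big(z_{n,j}\cos2\pi jt+\bar z_{n,j}\sin2\pi jt\big). \]
Then
\begin{equation}\label{PHI}
\Phi_k(t)\Phi_k(t)^*=\Id,\qquad \int_0^1|\Phi_k(t)z|^2\dd t\le\frac{|z|^2}{2^{k+1}N}.
\end{equation}
With independent standard Gaussian vectors $\zeta_k$ of the corresponding dimensions we set
\[ F_t:=\sum_{k\ge0}\sqrt{3\cdot2^{-k}}\,\Phi_k(t)\zeta_k,\qquad \Theta:=\frac1{50}(N+A)^{-1/2}. \]
For each $t$ the series converges almost surely, and $F_t$ has law $\gamma_6$.

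\begin{lem}\label{SPLIT}
There are a copy $Z'$ of $Z$ and a continuous centered Gaussian process $R$ on $[1/N,1]$ such that $Z'$, $R$ and $(\zeta_k)_{k\ge0}$ are independent and
\[ S+\Theta F,\qquad\text{where }S:=2^{-1/2}Z'+R, \]
has the law of $Z$ on $[1/N,1]$.
\end{lem}

\begin{proof}
The coordinates are independent, so we fix $n$ and write $\lambda=\lambda_n$ and $a=1/N$. The $n$-th coordinate of $\Theta F$ is obtained by inserting independent standard Gaussian variables into
\[ h_z(t):=\sum_{j\ge N_n}c_j(z_j\cos2\pi jt+\bar z_j\sin2\pi jt). \]
Since $N_n\le2(N+\lambda)$, we have for $2^kN_n\le j<2^{k+1}N_n$
\[ c_j=\frac{\sqrt3}{50\cdot2^k\sqrt{N_n(N+\lambda)}}\le\frac{2\sqrt6}{50j}\le\frac1{10j}. \]
Let $z$ be finitely supported and $h=h_z$. With norms in $L^2[0,1]$,
\[ \|\dot h\|^2\le\frac{|z|^2}5,\qquad \|h\|\le\frac{\|\dot h\|}{2\pi N_n},\qquad h(a)^2\le2\|h\|\|\dot h\|. \]
The last bound holds because $h$ has mean zero and hence vanishes somewhere. The variance $q=\int_0^ae^{-2\lambda s}\dd s$ of $Z^n_a$ satisfies $1/q\le N+2\lambda\le2N_n$. Therefore the squared Cameron--Martin norm of $h$ for the process $Z^n$ on $[a,1]$ is
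\[ \frac{h(a)^2}q+\int_a^1(\dot h+\lambda h)^2\dd t\le\Big(\frac2\pi+\Big(1+\frac1{2\pi}\Big)^2\Big)\|\dot h\|^2\le2\|\dot h\|^2\le\frac{|z|^2}2. \]
For every linear combination $\ell$ of point evaluations in $[a,1]$ it follows that
\[ \Var\ell\big((\Theta F)^n\big)=\sup_{|z|\le1}\ell(h_z)^2\le\frac12\Var\ell(Z^n). \]
Thus $\frac12\Cov(Z)-\Cov(\Theta F)$ is a covariance kernel on $[a,1]$, and we let $R$ have this covariance. The increments of $R$ and $\Theta F$ have smaller variances than those of $Z$, so both processes have continuous versions.
\end{proof}

In the next proposition the variable $x$ may depend on the whole path in an arbitrary way.

\begin{pro}\label{DEC}
Let $Z=S+\Theta F$ on $[1/N,1]$ as in Lemma \ref{SPLIT}. Let $\Q$ be a probability measure with $D(\Q\|\P)<\infty$, let $L$ be a family on $E$ with $\|L\|_N\le1$, and let $x$ be a random variable with finitely many values in $E$. Set
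\[ \hat Z_t:=S_t+\sqrt6\,\Theta\hat G, \]
where $\hat G$ is a standard Gaussian vector independent of all other variables. Then for every interval $J\subseteq[1/N,1]$ and $\chi\in\{0,1\}$
\[ \int_JD\big(Z_t+L_tx\,\big\|\,\hat Z_t+\chi L_tx\big)\dd t\le\frac CN\big(\ca I(x)+D(\Q\|\P)\big)+C(1-\chi)|J|\,\E_\Q|x|^2, \]
where the laws and $\ca I(x)$ are taken under $\Q$.
\end{pro}

\begin{proof}
We work under $\Q$ and may assume that $E$ is finite-dimensional. Relative entropy is invariant under the map $\Theta^{-1}$. We rename $\Theta^{-1}S$, $(N+A)^{1/2}L_t$ and $50x$ as $S$, $L_t$ and $x$. Then $\|L_t\|\le1$, and by \eqref{INFO} it suffices to prove
\begin{equation}\label{GOAL}
\begin{split}
\int_JD\big(S_t+F_t+L_tx\,\big\|\,&\ca L(S_t+\chi L_tx)*\gamma_6\big)\dd t\\
&\le\frac3{2N}\big(\ca I(x)+D(\Q\|\P)\big)+\frac{1-\chi}8|J|\,\E_\Q|x|^2.
\end{split}
\end{equation}
With an independent standard Gaussian vector $G$ in $E$ define
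\[ \ca U_k:=\sigma(S,\zeta_0,\dots,\zeta_{k-1}),\qquad Y_k:=x+2^{-k/2}G,\qquad i_k:=I(\zeta_k;Y_k\mid\ca U_k). \]

\medskip\noindent\textbf{Step 1:} The sum over all scales.

\smallskip\noindent
Let $a_k:=I(x;Y_k\mid\ca U_k)<\infty$. Given $x$ and $\ca U_k$, the variables $Y_k$ and $\zeta_k$ are independent. Hence the chain rule gives
\[ a_k=I\big((x,\zeta_k);Y_k\mid\ca U_k\big)=i_k+I(x;Y_k\mid\ca U_{k+1}). \]
The third bound in \eqref{INFO}, applied conditionally on $\ca U_{k+1}$, yields $a_{k+1}\le2I(x;Y_k\mid\ca U_{k+1})$. Therefore $2^{-k}i_k\le2^{-k}a_k-2^{-k-1}a_{k+1}$, and
\begin{equation}\label{TELE}
\sum_{k\ge0}2^{-k}i_k\le a_0\le I\big((x,S);Y_0\big)=\ca I(x).
\end{equation}
This step is modeled on the converse for the Gaussian broadcast channel \cite{Ber74}.

\medskip\noindent\textbf{Step 2:} A coupling.

\smallskip\noindent
Let $d_k:=\E_\Q D(\ca L(\zeta_k\mid\ca U_k)\|\gamma_1)$. Under $\P$ the variables $S,\zeta_0,\zeta_1,\dots$ are independent. So the chain rule gives
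\[ \sum_kd_k\le D(\Q\|\P),\qquad \E_\Q D\big(\ca L(\zeta_k\mid\ca U_k,Y_k)\,\big\|\,\gamma_1\big)=i_k+d_k. \]
We apply Talagrand's inequality conditionally on $(\ca U_k,Y_k)$. On an extension of the probability space we obtain a standard Gaussian vector $\zeta_k'$, independent of $(\ca U_k,Y_k)$, with $\E_\Q|\zeta_k-\zeta_k'|^2\le2(i_k+d_k)$. Set
\[ \Delta_k(t):=\frac32\,\E_\Q|\Phi_k(t)(\zeta_k-\zeta_k')|^2. \]
By \eqref{PHI} and \eqref{TELE},
\begin{equation}\label{DELTA}
\sum_{k\ge0}\int_0^1\Delta_k(t)\dd t\le\frac3{2N}\sum_{k\ge0}2^{-k}(i_k+d_k)\le\frac3{2N}\big(\ca I(x)+D(\Q\|\P)\big).
\end{equation}

\medskip\noindent\textbf{Step 3:} Exchanging one scale at a time.

\smallskip\noindent
For random vectors $X,X'$, a probability measure $\rho$ and $s>0$ we have
\begin{equation}\label{SHIFT}
D\big(\ca L(X')*\gamma_s\,\big\|\,\rho*\gamma_s\big)\le D(X\|\rho)+\frac{\E|X-X'|^2}{2s}.
\end{equation}
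This is a case of the shifted composition rule of \cite{AC23}. To see it, take $X''$ with law $\rho$ and an independent vector $\Gamma$ with law $\gamma_s$. By the chain rule and convexity, the relative entropy of $(X,X'+\Gamma)$ with respect to $(X'',X''+\Gamma)$ is at most the right-hand side. Now discard the first component.

Fix $t\in J$ and define
\begin{gather*}
S_t^k:=S_t+\sum_{j<k}\sqrt{3\cdot2^{-j}}\,\Phi_j(t)\zeta_j,\\
\nu_k:=\ca L(S_t^k+L_tx)*\gamma_{4\cdot2^{-k}},\qquad \rho_k:=\ca L(S_t+\chi L_tx)*\gamma_{6-2\cdot2^{-k}}.
\end{gather*}
With a further independent standard Gaussian vector $G'$ in $\R^d$ let
\[ \Xi:=S_t^k+L_tY_k+2^{-k/2}(\Id-L_tL_t^*)^{1/2}G'. \]
Then $\Xi$ is independent of $\zeta_k'$. Moreover, $\Xi-S_t^k-L_tx$ has law $\gamma_{2^{-k}}$ and is independent of $(\ca U_{k+1},x)$. Consequently the vectors
\[ X:=\Xi+\sqrt{3\cdot2^{-k}}\,\Phi_k(t)\zeta_k',\qquad X':=\Xi+\sqrt{3\cdot2^{-k}}\,\Phi_k(t)\zeta_k \]
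satisfy $\ca L(X)=\nu_k$ and $\ca L(X')*\gamma_{2^{-k}}=\nu_{k+1}$. Since $\rho_k*\gamma_{2^{-k}}=\rho_{k+1}$, inequality \eqref{SHIFT} gives
\[ D(\nu_{k+1}\|\rho_{k+1})\le D(\nu_k\|\rho_k)+\Delta_k(t). \]
By convexity, $D(\nu_0\|\rho_0)\le\frac{1-\chi}8\E_\Q|x|^2$. As $\Q\ll\P$, we have $S_t^k\to S_t+F_t$ almost surely under $\Q$. Hence $\nu_k$ and $\rho_k$ converge weakly to the two laws in \eqref{GOAL}. Lower semicontinuity and \eqref{DELTA} prove \eqref{GOAL}.
\end{proof}

We now treat a fixed base point. The passage from first moments to Gaussian tails is the John--Nirenberg argument, which was applied to Davie's estimate in \cite{Le22}.

\begin{lem}\label{ONE}
Let $\eps>0$ and $m\ge0$, and let $K$ be a family on a separable Hilbert space $E'$ with
\begin{equation}\label{K}
\|K_t\|\le\eps,\qquad \|A^{1/2}K_t\|\le m,\qquad\forall t\in[0,1].
\end{equation}
Let $W$ be a finite subset of the unit ball of $E'$ and $b\colon[0,1]\times\R^d\to[-1,1]$ a Borel function. Then for all $n\in\N$
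\[ \E\exp\Big(\frac n{C(m+\eps\sqrt n)}\max_{w\in W}|T_b(Kw)-T_b(0)|\Big)\le4^n. \]
\end{lem}

\begin{proof}
We may assume that $0\in W$. Consider the adapted process
\[ X_t:=\Big(\int_0^tb(u,Z_u+K_uw)-b(u,Z_u)\dd u\Big)_{w\in W} \]
in $\R^W$, equipped with the maximum norm. Its paths are Lipschitz continuous with constant $2$.

\medskip\noindent\textbf{Step 1:} The first moment.

\smallskip\noindent
Let $0<\tau\le1/2$, and let $w$ be a $W$-valued measurable function of the path of $Z$ on $[\tau,2\tau]$. Set $N=1/\tau$ and $r^2=\eps^2/\tau+m^2$, so that $\|K/r\|_N\le1$. We apply Proposition \ref{DEC} with $L=K/r$, $x=rw$, $\chi=0$ and $\Q=\P$. In this case $\hat Z_t$ has the law of $Z_t$, and we obtain
\begin{equation}\label{MARG}
\int_\tau^{2\tau}D(Z_t+K_tw\,\|\,Z_t)\dd t\le C(\eps^2+m^2\tau).
\end{equation}
Choose $w$ as the index of the largest, and then of the smallest, component of $X_{2\tau}-X_\tau$. Since one component is zero, Pinsker's inequality and the Cauchy--Schwarz inequality give
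\[ \E\|X_{2\tau}-X_\tau\|\le C(\eps\sqrt\tau+m\tau). \]
Summing over $\tau=t/2,t/4,\dots$ yields $\E\|X_t\|\le C(\eps\sqrt t+mt)$.

Given $\ca F_s$, the process $u\mapsto Z_{s+u}-e^{-uA}Z_s$ is a copy of $Z$, and the term $e^{-uA}Z_s$ can be absorbed into $b$. Hence
\begin{equation}\label{BMO}
\E\big[\|X_t-X_s\|\,\big|\,\ca F_s\big]\le C\big(\eps\sqrt{t-s}+m(t-s)\big),\qquad0\le s\le t\le1.
\end{equation}

\medskip\noindent\textbf{Step 2:} The exponential moment.

\smallskip\noindent
Let $t-s=1/n$, and let $\beta=C(m+\eps\sqrt n)/n$ be the right-hand side of \eqref{BMO}. Then $\E[\|X_t-X_\sigma\|\mid\ca F_\sigma]\le\beta$ for every stopping time $\sigma$ with values in $[s,t]$. This is immediate if $\sigma$ takes finitely many values, and follows in general by approximation from above. Set $\sigma_0=s$ and
\[ \sigma_{i+1}:=t\wedge\inf\{u\ge\sigma_i:\|X_u-X_{\sigma_i}\|\ge8\beta\}. \]
By the triangle inequality, $\E[\|X_{\sigma_{i+1}}-X_{\sigma_i}\|\mid\ca F_{\sigma_i}]\le2\beta$. Markov's inequality and induction give $\P[\sigma_i<t\mid\ca F_s]\le4^{-i}$. On $\{\sigma_i=t\}$ we have $\|X_t-X_s\|\le8\beta i$. Therefore
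\[ \E\big[2^{\|X_t-X_s\|/(8\beta)}\,\big|\,\ca F_s\big]\le\sum_{i\ge1}2^i4^{1-i}=4. \]
Conditioning successively at the times $j/n$ gives $\E\,2^{\|X_1\|/(8\beta)}\le4^n$.
\end{proof}

We return to infinitely many coordinates. A function on $[0,1]\times\R^\N$ is called \emph{elementary} if it is bounded and continuous, depends on $t$ and finitely many coordinates, and has finite-dimensional range. The following approximation argument is adapted from \cite{Dav07}.

\begin{lem}\label{CONT}
Let $b\in\ca B_1$ and let $L$ be a family on $E$ with $\|L\|_1<\infty$. There are elementary $b_j\in\ca B_1$ such that, almost surely, $T_{b_j}(Lx)\to T_b(Lx)$ uniformly for $x$ in bounded subsets of $E$. In particular, $x\mapsto T_b(Lx)$ is almost surely continuous.
\end{lem}

\begin{proof}
Fix $r,s>0$ and $i\in\N$, and let $f$ be elementary with values in $[0,1]$. We claim that
\begin{equation}\label{SMALL}
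\E\sup_{|x|\le r}T_f(Lx)\le2^{-i}+\frac{Ci\,r^2\|L\|_1^2}s+\frac{e^s}s\,\E T_f(0).
\end{equation}
By continuity and separability it suffices to take the supremum over a finite set. The interval $[0,2^{-i}]$ contributes at most $2^{-i}$. On each of the remaining $i$ dyadic intervals $[\tau,2\tau]$, let $x$ maximize the integral over that interval. The entropy inequality in \eqref{ENT} and $\log\E e^{sf(t,Z_t)}\le e^s\E f(t,Z_t)$ give
\[ s\,\E f(t,Z_t+L_tx)\le D(Z_t+L_tx\,\|\,Z_t)+e^s\E f(t,Z_t), \]
where only the coordinates on which $f$ depends are used. Integrating and applying \eqref{MARG} with $K=rL$ proves \eqref{SMALL}.

Every lower semicontinuous $f$ with values in $[0,1]$ is an increasing limit of non-negative elementary functions. Suprema commute with increasing limits, so \eqref{SMALL} holds for these $f$ as well.

Choose elementary $b_j\in\ca B_1$ converging to $b$ in $L^1$ of the measure $\ca L(Z_t)(\mathrm dz)\dd t$. This measure is outer regular. Hence there are lower semicontinuous $f_j$ with $\frac12|b-b_j|_H\le f_j\le1$ everywhere and $\E T_{f_j}(0)\to0$. Letting $j$, then $s$, and then $i$ tend to infinity in \eqref{SMALL} shows that $\E\sup_{|x|\le r}T_{f_j}(Lx)\to0$. Along a subsequence the suprema tend to zero almost surely for all $r\in\N$.
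\end{proof}

By Lemma \ref{CONT}, all suprema below are random variables.

\begin{thm}\label{MAIN}
There are absolute constants $C,\alpha>0$ with the following property. Let $\eps>0$ and $m\ge0$, and let $K$ be a family on $E'$ satisfying \eqref{K}. Let $L$ be a family on $E$ with $\|L\|_{\eps^{-2}}\le1$, and let $U\subseteq E$ be non-empty with $\Capa(U)<\infty$. For $b\in\ca B_1$ set
\[ \Sigma_b:=\sup_{x\in U}\ \sup_{|w|\le1}|T_b(Lx+Kw)-T_b(Lx)|_H. \]
Then
\begin{equation}\label{LP}
\|\Sigma_b\|_{L^p(\P)}\le C\Big(m+\eps\sqrt{\Capa(U)+p}\Big),\qquad\forall p\ge1,
\end{equation}
and
\begin{equation}\label{EXP}
\E\exp\Big(\frac\alpha{\eps^2}\Big(\Sigma_b-Cm-C\eps\sqrt{\Capa(U)}\Big)_+^2\Big)\le3.
\end{equation}
In particular, the choice $U=\{0\}$ gives \eqref{BALL}.
\end{thm}

\begin{proof}
Since $\Sigma_b\le2$, we may assume that $\eps<1$ and $m\le1$. Set $N=\eps^{-2}$ and $\ca C=\Capa(U)$. In Steps 1 and 2 the suprema are restricted to a finite subset of $U$ and a finite subset $W$ of the unit ball, and $E$ is replaced by the span of the former.

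\medskip\noindent\textbf{Step 1:} Real-valued $b$ depending on $d$ coordinates.

\smallskip\noindent
Replacing $b$ by $0$ for $t<1/N$ changes $\Sigma_b$ by at most $2\eps^2$. So we may assume that $b$ vanishes there and that $Z=S+\Theta F$ as in Lemma \ref{SPLIT}. Let $\Sigma^+$ be the maximum of $T_b(Lx+Kw)-T_b(Lx)$, and let $(x,w)$ now denote a measurable maximizer. Fix $p\ge1$ and an event $\Omega'$ with $\P[\Omega']\ge e^{-p}$. Then $\Q:=\P[\,\cdot\mid\Omega']$ satisfies $D(\Q\|\P)\le p$.

We have $\|K\|_N^2\le2$. Hence the family $(x,w)\mapsto\frac12(Lx+Kw)$ on $E\oplus E'$ has $\|\cdot\|_N$ at most $1$. By \eqref{INFO}, $\ca I(2(x,w))\le4\ca C+2$. We apply Proposition \ref{DEC} with $\chi=1$ to this family and the variable $2(x,w)$, and also to $L$ and $x$. With Pinsker's inequality this gives
\begin{equation}\label{SMOOTH}
\E_\Q\Sigma^+\le C\eps\sqrt{\ca C+p}+\E_\Q\int_{1/N}^1b(t,\hat Z_t+L_tx+K_tw)-b(t,\hat Z_t+L_tx)\dd t.
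\end{equation}

In the last term, $x$ enters only through a noisy observation. Indeed, $L_tL_t^*\le(N+A)^{-1}$, so the matrix
\[ \Pi_t:=6\Theta^2-50^{-2}L_tL_t^* \]
is positive semidefinite. Let $Y:=x+G/50$ with an independent standard Gaussian vector $G$ in $E$. For $y\in E$ and a continuous path $r$ define
\[ b_{r,y}(t,z):=\int b\big(t,2^{-1/2}z+r_t+L_ty+u\big)\,\ca N(0,\Pi_t)(\mathrm du) \]
for $t\ge1/N$, and $b_{r,y}(t,z):=0$ otherwise. Set
\[ \Psi(Z',r,y):=\max_{w'\in W}\Big|\int_0^1b_{r,y}(t,Z_t'+\sqrt2K_tw')-b_{r,y}(t,Z_t')\dd t\Big|. \]
The noise $\sqrt6\,\Theta\hat G$ in $\hat Z_t$ has law $\ca L(L_tG/50)*\ca N(0,\Pi_t)$. Hence the last term in \eqref{SMOOTH} is at most $\E_\Q\Psi(Z',R,Y)$.

Let $\rho:=\ca L_\P(Z')\otimes\ca L_\P(R)\otimes\ca L_\Q(Y)$ and $n:=\lceil\ca C+p\rceil$. Lemma \ref{ONE}, applied for each fixed $(r,y)$, gives
\[ \int\exp\Big(\frac{n\Psi}{C(m+\eps\sqrt n)}\Big)\dd\rho\le4^n. \]
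By the chain rule, data processing and \eqref{INFO},
\begin{align*}
D\big(\ca L_\Q(Z',R,Y)\,\big\|\,\rho\big)&=D\big(\ca L_\Q(Z',R)\,\big\|\,\ca L_\P(Z',R)\big)+I\big((Z',R);Y\big)\\
&\le p+\ca I(50x)\le2500\,n.
\end{align*}
The entropy inequality yields $\E_\Q\Psi(Z',R,Y)\le C(m+\eps\sqrt n)$. Altogether,
\[ \E[\Sigma^+\mid\Omega']\le C\big(m+\eps\sqrt{\ca C+p}\big)\qquad\text{whenever }\P[\Omega']\ge e^{-p}. \]
The event on which $\Sigma^+$ exceeds this bound must therefore have probability less than $e^{-p}$. Applying the same argument to $-b$ gives
\[ \P\big[\Sigma_b>C\big(m+\eps\sqrt{\ca C+p}\big)\big]\le2e^{-p},\qquad\forall p\ge1. \]
Integrating this tail bound proves \eqref{LP} in the present case.

\medskip\noindent\textbf{Step 2:} Elementary $b$ with values in $\R^k$.

\smallskip\noindent
We use a variant of Krivine's device \cite{Kri79}. For $g,v\in\R^k$ with $|v|\le1$ let
\[ \phi_g(v):=e^{(|v|^2-1)/2}\sin\la g,v\ra\in[-1,1]. \]
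Gaussian integration by parts gives $v=\sqrt e\int g\,\phi_g(v)\,\gamma_1(\mathrm dg)$. Hence
\[ T_b(h)-T_b(h')=\sqrt e\int g\,\big(T_{\phi_g\circ b}(h)-T_{\phi_g\circ b}(h')\big)\,\gamma_1(\mathrm dg) \]
for all shifts $h,h'$. Testing against a unit vector and using the Cauchy--Schwarz and Jensen inequalities, we obtain for $p\ge2$
\[ \Sigma_b^p\le e^{p/2}\int\Sigma_{\phi_g\circ b}^p\,\gamma_1(\mathrm dg). \]
Thus Step 1 gives \eqref{LP} for $p\ge2$, and therefore for all $p\ge1$.

\medskip\noindent\textbf{Step 3:} The general case.

\smallskip\noindent
We apply Lemma \ref{CONT} to the family $(x,w)\mapsto Lx+Kw$. By Fatou's lemma, \eqref{LP} holds for all $b\in\ca B_1$ and finite sets of shifts. By continuity, separability and monotone convergence it holds for the full supremum.

Finally, let $C_0$ be the constant in \eqref{LP} and
\[ X:=(eC_0\eps)^{-2}\big(\Sigma_b-eC_0m-eC_0\eps\sqrt{\ca C}\big)_+^2. \]
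Markov's inequality gives $\P[X>p]\le e^{-p}$ for $p\ge1$. Hence $\E e^{X/2}\le e^{1/2}+e^{-1/2}\le3$, which is \eqref{EXP}.
\end{proof}

\begin{rem}\label{REM}
The term $Cm$ is needed even for one deterministic shift. Suppose that $\lambda_1>0$ and $\lambda_n\to\infty$. For $s\in\,]0,1]$ let
\[ b(t,z):=a\sin\big(\sqrt{\lambda_n}\,z_n\big)e_1,\qquad h:=s\lambda_n^{-1/2}e_n,\qquad a:=\min\big(1,\lambda_1^{-1/2}e^{-\lambda_1}\big). \]
Since $\lambda_n\Var Z_t^n\le1/2$, we have
\[ \big|\E[T_b(h)-T_b(0)]\big|_H\ge ae^{-1/4}\sin s, \]
while $|A^{1/2}h|_H=s$ and $|h|_H\to0$ as $n\to\infty$. By Jensen's inequality, $\E\exp(\beta|h|_H^{-2}|T_b(h)-T_b(0)|_H^2)$ is unbounded in $n$ for every $\beta>0$.

These $b$ and $h$ satisfy the hypotheses of \cite[Theorem 2.3]{Wre16}, which therefore does not hold as stated. Its proof uses the bound $\lambda_i^{1/2}e^{\lambda_i}\sup_j\lambda_j^{-1/2}e^{-\lambda_j}\le1$, which fails when $\lambda_i>\lambda_1$. We use no result from \cite{Wre16} or \cite{Wre17}.
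\end{rem}

\section{A modulus of continuity result}

Let $\ca E$, $\omega_b$ and $\psi$ be as in the introduction. Lemma \ref{CONT} with $L_t=(1+A)^{-1/2}$ shows that $T_b$ is almost surely continuous on $V$. The function $\psi$ is non-decreasing and satisfies $\psi(2\eps)\le2\psi(\eps)$. Splitting the infimum in \eqref{PSI} at $\theta=e\mu_1$, respectively at $\theta=1/\eps$, we find
\begin{equation}\label{PSILOW}
\psi(\eps)^2\ge\frac{\eps^2}{e\mu_1}\quad\text{for all }\eps\le1,\qquad \psi(\eps)^2\ge\frac{\eps^2}2\log\frac1\eps\quad\text{for small }\eps.
\end{equation}

\begin{thm}\label{MOD}
There are absolute constants $C,c>0$ such that the following holds for all $\eps\in\,]0,1]$.
\begin{enumerate}
\item[(i)] For all $b\in\ca B_1$ and $p\ge1$ we have $\|\omega_b(\eps)\|_{L^p(\P)}\le C(\psi(\eps)+\eps\sqrt p)$.
\item[(ii)] There is a real-valued $b\in\ca B_1$ with $\E\,\omega_b(\eps)\ge c\mu_1^{-1/2}\psi(\eps)$.
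\item[(iii)] For every $\eta\in\,]0,1]$ there is a real-valued $b\in\ca B_1$ with
\[ \P\Big[\omega_b(\eps)<c\sqrt{\eta/\mu_1}\,\psi(\eps)\Big]\le\eta+\frac{C\eps^2}{\psi(\eps)^2}. \]
\end{enumerate}
In particular, \eqref{PSI} holds with constants depending only on $\mu_1$.
\end{thm}

\begin{proof}
\textbf{Step 1:} The upper bound.

\smallskip\noindent
We apply Theorem \ref{MAIN} with $E=E'=H$, $m=\eps$ and
\[ L_t=(\eps^{-2}+A)^{-1/2},\qquad K_t=\eps(1+A)^{-1/2},\qquad U=(\eps^{-2}+A)^{1/2}\ca E. \]
Then $\omega_b(\eps)\le\Sigma_b$. The capacity is estimated by Shannon's water-filling argument. Let $x$ take finitely many values in $\ca E$ and set $s_n=\E x_n^2$, so that $\sum_n\mu_ns_n\le1$. For $u\ge0$ and $v>0$ we have $\log(1+u)\le\log_+(1/v)+uv$. Using this with $v=\mu_n/\theta$ in \eqref{INFO} gives
\begin{align*}
2\,\ca I\big((\eps^{-2}+A)^{1/2}x\big)&\le\sum_n\lambda_ns_n+\sum_n\log\Big(1+\frac{s_n}{\eps^2}\Big)\\
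&\le1+\sum_n\log_+\frac\theta{\mu_n}+\frac1{\theta\eps^2}.
\end{align*}
Hence $2\eps^2\Capa(U)\le\eps^2+\psi(\eps)^2$, and (i) follows.

\medskip\noindent\textbf{Step 2:} Choice of frequencies for the lower bound.

\smallskip\noindent
Set $\delta:=\eps/(16\sqrt{\mu_1})$. To each pair $(n,l)$ of integers with $n\ge1$ and $l\ge0$ we assign the cost $\mu_n16^l$. We select pairs one after another, always taking a cheapest remaining one. This is possible because $(\mu_n)$ is non-decreasing. Let $v_1\le v_2\le\cdots$ be their costs, and let $M$ be the largest integer with
\[ 256\,\delta^2Mv_M\le1. \]
Then $1\le M\le\delta^{-2}$. The first $M$ pairs form a set $P=\{(n,l):l<k_n\}$ with $\sum_nk_n=M$.

For $\theta=v_{M+1}$ we have $1/\theta<256\,\delta^2(M+1)\le2\eps^2M$. At most $M$ pairs have cost below $\theta$, so $\sum_n\log_+(\theta/\mu_n)\le M\log16$. Therefore
\begin{equation}\label{M}
\psi(\eps)^2\le5\eps^2M.
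\end{equation}

Let $\eta\in\,]0,1]$, $q:=\lceil16/(\eta\delta^2M)\rceil$ and $\tau:=1/(Mq)$. We divide $[0,1]$ into intervals $J_{n,l,j}$ of length $\tau$, indexed by $(n,l)\in P$ and $1\le j\le q$. Let $\sigma_{n,l,j}$ be independent uniform random signs, independent of $Z$. Define
\[ \xi_{n,l}:=\frac\pi\delta\big(e_1+4^{-l-1}e_n\big),\qquad b(t,z):=\sigma_{n,l,j}\cos\la\xi_{n,l},z\ra\quad\text{for }t\in J_{n,l,j}. \]
Then $T_b(y)=\operatorname{Re}\sum_{(n,l)\in P}\Gamma_{n,l}e^{\ii\la\xi_{n,l},y\ra}$, where
\[ \Gamma_{n,l}:=\sum_{j=1}^q\sigma_{n,l,j}\,g_{n,l,j},\qquad g_{n,l,j}:=\int_{J_{n,l,j}}e^{\ii\la\xi_{n,l},Z_t\ra}\dd t. \]

\medskip\noindent\textbf{Step 3:} Aligning the phases.

\smallskip\noindent
We argue as in Sidon's theorem on lacunary series. For digits $a_{n,l}\in\{0,1,2,3\}$ let
\[ x_n:=2\delta\sum_{l<k_n}a_{n,l}4^l,\qquad y:=x+\delta e_1. \]
At most $M$ coordinates of $x$ are non-zero, and each of them satisfies $\mu_nx_n^2\le64\,\delta^2v_M$. Thus $\sum_n\mu_nx_n^2\le1/4$. As $\delta\sqrt{\mu_1}=\eps/16$, we have $x,y\in\ca E$ and $|x-y|_V\le\eps$. Since $x_1\in2\delta\mathbb Z$,
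\[ T_b(x)-T_b(y)=\operatorname{Re}\sum_{(n,l)\in P}\Gamma_{n,l}\big(1-e^{\ii\delta\la\xi_{n,l},e_1\ra}\big)\exp\Big(2\pi\ii\sum_{l'\le l}a_{n,l'}4^{l'-l-1}\Big). \]
The middle factor has modulus at least $\sqrt2$, because $\delta\la\xi_{n,l},e_1\ra\in[\pi,5\pi/4]$. The term with index $(n,l)$ depends only on the digits $a_{n,0},\dots,a_{n,l}$, and the last of these rotates it by an arbitrary multiple of $\pi/2$. Choosing the digits successively, we can give every term an argument in $[-\pi/4,\pi/4]$. Hence
\[ \omega_b(\eps)\ge X:=\sum_{(n,l)\in P}|\Gamma_{n,l}|. \]

\medskip\noindent\textbf{Step 4:} The size of $X$.

\smallskip\noindent
We have $\Var(Z_t^n-Z_s^n)\le|t-s|$ and $|\xi_{n,l}|^2\tau\le16\tau/\delta^2\le\eta$. If $s$ is the left endpoint of $J_{n,l,j}$, it follows that
\[ \E|g_{n,l,j}|\ge\int_{J_{n,l,j}}\E\cos\la\xi_{n,l},Z_t-Z_s\ra\dd t\ge\tau(1-\eta/2). \]
So $\Lambda:=\sum_{n,l,j}|g_{n,l,j}|\in[0,1]$ satisfies $\E\Lambda\ge1-\eta/2$ and $\P[\Lambda<1/2]\le\eta$.

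Given $Z$, the variables $\Gamma_{n,l}$ are independent. Khintchine's inequality and the Cauchy--Schwarz inequality give
\[ \E[X\mid Z]\ge cq^{-1/2}\Lambda,\qquad \Var(X\mid Z)\le\sum_{n,l,j}|g_{n,l,j}|^2\le\frac1{Mq}. \]
With a smaller $c$, Chebyshev's inequality now yields
\[ \E X\ge cq^{-1/2},\qquad \P\big[X<cq^{-1/2}\big]\le\eta+\frac CM. \]
Both bounds are averages over the signs, so each holds for some deterministic choice of signs. By \eqref{M} we have $1/M\le5\eps^2/\psi(\eps)^2$ and
\[ q^{-1/2}\ge\delta\sqrt{\eta M/32}\ge c\sqrt{\eta/\mu_1}\,\psi(\eps). \]
This proves (iii), and with $\eta=1$ also (ii). The last assertion follows from (i), (ii) and \eqref{PSILOW}.
\end{proof}

The functions $b$ in Theorem \ref{MOD} depend on $\eps$. The next corollary gives the almost sure statement for a single $b$.

\begin{cor}\label{AS}
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that for every $b\in\ca B_1$
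\[ \limsup_{\eps\to0}\frac{\omega_b(\eps)}{\psi(\eps)}\le C\qquad\P\text{-a.s.} \]
\item[(ii)] Let $\varphi\colon\,]0,1]\to\,]0,\infty[$ satisfy $\liminf_{\eps\to0}\varphi(\eps)/\psi(\eps)=0$. Then for all $b$ outside a meager subset of $\ca B$
\[ \limsup_{\eps\to0}\frac{\omega_b(\eps)}{\varphi(\eps)}=\infty\qquad\P\text{-a.s.} \]
\end{enumerate}
\end{cor}

\begin{proof}
(i) By \eqref{PSILOW} we have $2^{-k}\sqrt k\le2\psi(2^{-k})$ for large $k$. Theorem \ref{MOD}(i) with $p=k$ and Markov's inequality then give $\P[\omega_b(2^{-k})>C\psi(2^{-k})]\le e^{-k}$. The assertion follows from the Borel--Cantelli lemma, the monotonicity of $\omega_b$ and $\psi$, and $\psi(2\eps)\le2\psi(\eps)$.

(ii) Choose $\eps_j\to0$ such that $\eta_j:=\varphi(\eps_j)/\psi(\eps_j)\le1$ tends to zero. By Theorem \ref{MOD}(iii) with $\eta=\eta_j$ and \eqref{PSILOW}, there are $b_j\in\ca B_1$ with
\begin{equation}\label{DIV}
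\omega_{b_j}(\eps_j)/\varphi(\eps_j)\longrightarrow\infty\qquad\text{in probability.}
\end{equation}
For $k\in\N$ set
\[ \Omega_k(b):=\{\omega_b(\eps_j)\le k\varphi(\eps_j)\text{ for all }j\},\qquad \ca A_k:=\{b\in\ca B:\P[\Omega_k(b)]\ge1/k\}. \]
The map $b\mapsto\omega_b(\eps)$ is a seminorm bounded by $2\|b\|_\infty$. Hence $b^{(i)}\to b$ in $\ca B$ implies $\limsup_i\Omega_k(b^{(i)})\subseteq\Omega_k(b)$, and $\ca A_k$ is closed.

Suppose that $\ca A_k$ contains a closed ball with center $b_0$ and radius $r>0$. For fixed $j$, the $2k$ events $\Omega_k(b_0+\frac{ir}{2k}b_j)$, $1\le i\le2k$, have total probability at least $2$. By Bonferroni's inequality, two of them intersect in an event of probability at least $1/(2k^2)$. On this event $\omega_{b_j}(\eps_j)\le4k^2r^{-1}\varphi(\eps_j)$, which contradicts \eqref{DIV} for large $j$.

Thus $\bigcup_k\ca A_k$ is meager. For $b$ outside this set, $\sup_j\omega_b(\eps_j)/\varphi(\eps_j)=\infty$ almost surely.
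\end{proof}

\begin{cor}\label{HOLDER}
Let $\ca E$ be equipped with the norm of $V$.
\begin{enumerate}
\item[(i)] Suppose that $\mu_n\asymp n^\kappa$ with $\kappa>0$. For every $b\in\ca B$ the map $T_b$ is almost surely H\"older continuous of order $\kappa/(\kappa+1)$ on $\ca E$. There is $b\in\ca B_1$ for which, almost surely, it is not H\"older continuous of any higher order.
\item[(ii)] Suppose that $(\mu_n)_{n\in\N}$ is an infinite bounded sequence. For every positive $\varphi$ with $\varphi(0+)=0$ there is $b\in\ca B_1$ such that almost surely $\omega_b(\eps)\ne O(\varphi(\eps))$, although $T_b$ is continuous.
\end{enumerate}
\end{cor}

\begin{proof}
In case (i) we have $\sum_n\log_+(\theta/\mu_n)\asymp\theta^{1/\kappa}$ for large $\theta$. Optimizing over $\theta$ gives $\psi(\eps)\asymp\eps^{\kappa/(\kappa+1)}$. We apply Corollary \ref{AS} with $\varphi(\eps)=\psi(\eps)/\log(e/\eps)$, and use Baire's theorem. In case (ii) the sum in \eqref{PSI} is infinite for $\theta>\sup_n\mu_n$. Hence $\psi\ge(\sup_n\mu_n)^{-1/2}$, and Corollary \ref{AS}(ii) applies.
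\end{proof}

If $-A$ is the Dirichlet Laplacian on $]0,1[$, then $\lambda_n=\pi^2n^2$ and $V=H_0^1$. Part (i) gives the exponent $2/3$ on the unit ball of $H_0^1$. Part (ii) applies to cylindrical Brownian motion and the unit ball of $H$.

The loss of regularity occurs only when both points depend on the path. If one point is fixed, a Lipschitz bound holds with no adaptedness assumption on the other (compare \cite[Corollary 3.2]{Wre16}, where both are known at the initial time).

\begin{cor}\label{ANT}
Let $b\in\ca B_1$, $y\in V$ and $p\ge1$, and let $x$ be any $V$-valued random variable. Then
\[ \big(\E|T_b(x)-T_b(y)|_H^p\big)^{1/p}\le C\sqrt p\,\big(\E|x-y|_V^{2p}\big)^{1/(2p)} \]
with an absolute constant $C$.
\end{cor}

\begin{proof}
After translating $b$ we may assume that $y=0$. Let $X(s):=\sup_{|v|_V\le s}|T_b(v)-T_b(0)|_H$. Theorem \ref{MAIN} with $U=\{0\}$ and $K_t=s(1+A)^{-1/2}$ gives $\|X(s)\|_{L^{3p}(\P)}\le Cs\sqrt p$. We may assume that $r:=(\E|x|_V^{2p})^{1/(2p)}$ is positive and finite. Then
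\[ |T_b(x)-T_b(0)|_H\le X(r)+\sum_{k\ge0}X(2^{k+1}r)\,\mathbf 1_{\{|x|_V>2^kr\}} \]
and $\P[|x|_V>2^kr]\le2^{-2pk}$. By H\"older's inequality the $k$-th summand has $L^p$-norm at most $C2^kr\sqrt p\,2^{-4k/3}$. Summing over $k$ completes the proof.
\end{proof}

\end{document}
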